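\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,parskip}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{mainthm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{hypothesis}[lemma]{Hypothesis}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
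\newcommand{\ind}[1]{\mathbf{1}\!\left[#1\right]}

\title{The Parallel Depth of Distributionally Robust Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how approximation trades against parallel depth in group distributionally robust least squares, assuming that small-memory computations have no generic parallel speedup. With $d$ parameters and polynomial work, a $d^{a}$-approximation can be computed in depth $d^{c}$ if $2a+3c\ge1$ and cannot be if $2a+3c<1$, up to polylogarithmic factors. The lower bound applies to arbitrary randomized algorithms that see the whole input, and it holds already for $\ell_\infty$ regression. At one endpoint it shows that the $d^{1/3}$ iterations of the best known solvers are necessary for every constant approximation factor. At the other it shows that no polylogarithmic-depth algorithm improves polynomially on the $\sqrt d$ factor given by Lewis weights. The proof is an unconditional reduction. Its main ingredient is a hash family with signed weights that is computable from $O(L)$ compressed views of its input and tests equality with error $O(L^{-r})$, for any fixed $r$.
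\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Suppose that one linear model has to serve $m$ groups, where group $i$ has a design matrix $\mA_i\in\R^{n_i\times d}$ and responses $\vb_i\in\R^{n_i}$. Minimizing the average squared error takes a single linear-system-solve. Protecting the worst-off group leads to the \emph{group distributionally robust} (GDR) problem
\begin{equation}\label{eq:gdr}
 \opt=\min_{\vx\in\R^d}\ \max_{i\in[m]}\ \norm{\mA_i\vx-\vb_i}_2 .
\end{equation}
We write $\mA\in\R^{n\times d}$ and $\vb\in\R^n$ for the stacked data. When every $n_i=1$, this is $\ell_\infty$ regression.

Manoj and Patel \cite{MP26} solve \eqref{eq:gdr} to a factor $1+\varepsilon$ with $\widetilde O(\min\{\rank(\mA),m\}^{1/3}\varepsilon^{-2/3})$ linear-system-solves, extending the bound of Jambulapati, Liu and Sidford \cite{JLS22} for $\ell_\infty$ regression. Their algorithm has two phases. The first computes block Lewis weights \cite{MO25}, which give an $O(\sqrt d)$-approximation after logarithmically many solves. The second removes the factor $\sqrt d$ by an accelerated proximal method \cite{CJJ20}, in about $d^{1/3}$ further solves.

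Linear systems can be solved in polylogarithmic parallel time \cite{Csa76,BGH82}, so these counts measure how sequential the algorithm is. We ask whether the two exponents $1/2$ and $1/3$ belong to the method or to the problem. Three familiar kinds of lower bound leave this question open.

\paragraph{Geometric bounds concern only ellipsoids.} The distortion $\sqrt d$ in John's theorem is attained by the cube, and in this sense Lewis weights are optimal \cite{MP26}. However, optimizing over a cube is trivial. An algorithm need not summarize its input by an ellipsoid.

\paragraph{Oracle bounds hide the input.} The accelerated rate is optimal for methods that reach the objective through a ball oracle \cite{CJJ20}. A regression algorithm is given $\mA$ and can do much more with it. For example, it can compare all pairs of rows at once.

\paragraph{$\mathsf P$-completeness does not locate the exponents.} Linear programming is $\mathsf P$-complete \cite{DLR79}, even to approximate \cite{Ser91}. Such results are insensitive to polynomial changes in the dimension. To find the threshold for \eqref{eq:gdr}, a reduction must use essentially no more variables than the known algorithms force it to use.

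\subsection{Our Results}\label{sec:results}

An \emph{algorithm} in this paper is a uniform family of randomized Boolean circuits of bounded fan-in that succeeds with probability at least $2/3$. Its \emph{work} is the circuit size. Inputs are rational and have total bit length $N$. An algorithm \emph{$\alpha$-approximates} \eqref{eq:gdr} if it outputs a number in $[\opt,\alpha\cdot\opt]$. Lower bounds for this task also apply to finding an approximate minimizer. A method with $R$ iterations, each consisting of polynomial-size linear algebra and coordinatewise arithmetic, has depth $R\log^{O(1)}N$.

If $\mathsf P=\mathsf{NC}$, then $\ell_\infty$ regression can be solved exactly in polylogarithmic depth, so we need an assumption. A \emph{reversible program} is a list of $T$ NOT, CNOT and Toffoli gates acting on $S$ bits. To \emph{evaluate} it is to compute its final memory from a given initial memory. Let
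\[
 \sigma=\lceil S/\log_2T\rceil
\]
be the size of the memory in words. Running the program takes depth about $T$. Tabulating all $2^S$ states and composing the tables takes very little depth, but work $T^{\Theta(\sigma)}$. We assume that the exponent $\sigma$ cannot be polynomially improved by any method that gives a polynomial speedup.

\begin{hypothesis}[Sequentiality]\label{hyp}
There is no $\delta>0$ for which some algorithm evaluates all reversible programs with $S\le T^{\delta}$ in depth $O(T^{1-\delta})$ and work $T^{O(\sigma^{1-\delta})}$.
\end{hypothesis}

\begin{mainthm}[Lower bound]\label{thm:lower}
Assume Hypothesis~\ref{hyp}, and let $a,c\ge0$ satisfy
\[
 2a+3c<1 .
\]
Then no algorithm with work $N^{O(1)}$ and depth $d^{c}\log^{O(1)}N$ approximates \eqref{eq:gdr} within a factor $d^{a}\log^{O(1)}N$. This holds even when all $n_i=1$.
\end{mainthm}

We prove Theorem~\ref{thm:lower} in Section~\ref{sec:lower}. Every pair $(a,c)$ that it does not exclude is achievable.

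\begin{mainthm}[Matching algorithm]\label{thm:upper}
For every integer $\alpha\ge4$, a deterministic algorithm finds an $O(\alpha\log(2m))$-approximate minimizer of \eqref{eq:gdr} with polynomial work and depth
\[
 \left(1+\left(\frac{\min\{\rank(\mA),m\}}{\alpha^2}\right)^{1/3}\right)\log^{O(1)}N .
\]
\end{mainthm}

We prove Theorem~\ref{thm:upper} in Section~\ref{sec:upper} by a short adaptation of width reduction \cite{CKMST11,JLS22}. Table~\ref{tab} compares the bounds.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
\textbf{Method} & \textbf{Factor} & \textbf{Iterations} & \textbf{Excluded by Theorem~\ref{thm:lower}}\\
\midrule
Lewis weights \cite{CCLY19,MO25} & $\sqrt d$ & $1$ & factor $d^{1/2-\gamma}$ in depth $d^{o(1)}$\\
Theorem~\ref{thm:upper} & $d^{a}$ & $d^{(1-2a)/3}$ & factor $d^a$ in depth $d^{(1-2a)/3-\gamma}$\\
Acceleration \cite{JLS22,MP26} & $1+\varepsilon$ & $d^{1/3}\varepsilon^{-2/3}$ & factor $d^{o(1)}$ in depth $d^{1/3-\gamma}$\\
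\bottomrule
\end{tabular}
\caption{Bounds for \eqref{eq:gdr}, with polylogarithmic factors omitted. Here $\gamma>0$ is an arbitrarily small constant. The last column assumes Hypothesis~\ref{hyp}.}\label{tab}
\end{table}

Theorem~\ref{thm:lower} rests on the following unconditional reduction. Say that a program \emph{returns} if it maps the all-zero memory to itself.

\begin{mainthm}[Reduction]\label{thm:red}
Fix an integer $r\ge2$, on which the implied constants may depend. There is a randomized algorithm that takes a reversible program with $2\le S\le T$ and an integer $1\le\alpha\le T^r$, and outputs an $\ell_\infty$ regression instance with
\[
 d=O\!\left(T\,(\alpha T)^{2+1/r}\,\sigma^{3/2}\log T\right)
\]
variables. With $\theta=1/(rT+2)$, the instance has the following properties.
\begin{enumerate}
\item If the program returns, then $\opt\ge\theta$.
\item If it does not, then $\opt\le\theta/\alpha$ with probability at least $9/10$.
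\end{enumerate}
The algorithm has work $T^{O(\sigma^{1-1/(2r)})}$ and depth $(\sigma\log T)^{O(1)}$.
\end{mainthm}

Thus $T$ sequential steps and a gap $\alpha$ cost about $\alpha^2T^3$ variables, which is the inverse of the rate in Theorem~\ref{thm:upper}. The same construction shows that the exponent $2/3$ in the dimension-free rate of \cite{CJJ20} cannot be improved by looking inside the objective.

\begin{corollary}\label{cor:ball}
Assume Hypothesis~\ref{hyp} and let $0\le c<2/3$. Consider the following task: given $\varepsilon\in(0,1)$, $\vb$, and $\mA$ with rows of Euclidean norm at most $1$, find $\widehat\vx\in\R^d$ with
\[
 \norm{\mA\widehat\vx-\vb}_\infty\le\min_{\norm{\vx}_2\le1}\norm{\mA\vx-\vb}_\infty+\varepsilon .
\]
No algorithm solves this task with work $(N/\varepsilon)^{O(1)}$ and depth $\varepsilon^{-c}\log^{O(1)}N$.
\end{corollary}

\begin{remark}[On the hypothesis]
Hypothesis~\ref{hyp} is a quantitative strengthening of $\mathsf P\ne\mathsf{NC}$, and it mentions nothing about optimization. It is a worst-case counterpart, at a nearly exponential security level, of the assumption that hash chains are sequential \cite{MMV13,BBBF18}. If it failed, then for all large $K$, every reversible computation with $S$ bits and $S^K$ steps would have a polynomial parallel speedup with work $2^{S^{1-\Omega(1)}}$. By Bennett's simulation \cite{Ben89}, the same would hold for irreversible computations.
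\end{remark}

\begin{remark}[The number of groups]
For bounded $\sigma$, the instances of Theorem~\ref{thm:red} have $m=d^{O(1)}$ groups. For growing $\sigma$ they have more, and Theorem~\ref{thm:lower} grants the algorithm correspondingly more work and an arbitrary power of $\log m$. Our lower bound is in terms of the dimension. It does not show that $m^{1/3}$ is optimal when $m\le d$.
\end{remark}

\subsection{Prior Results, Connections, and Open Problems}

\paragraph{Regression algorithms.} The exponent $1/3$ appeared in the maximum flow algorithm of Christiano et al.\ \cite{CKMST11}. It was carried over to grouped least squares and $\ell_\infty$ regression in \cite{CMMP13,EV19,CJJ20}. Lewis weights then replaced the number of constraints by the rank \cite{JLS22,MP26}, as they had for interior point methods \cite{LS19}. The step in Section~\ref{sec:upper} that uses Lewis weights to raise the least squares energy is a block version of \cite[Lemma 3.6]{JLS22}.

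\paragraph{Oracle lower bounds.} Nemirovski \cite{Nem94} used chains of nearly orthogonal hidden vectors to bound the power of parallel first-order queries. See \cite{BJLLS19,DG19} for later developments. Section~\ref{sec:naive} starts from similar geometry. In our instances every vector is visible, and the difficulty is to compute which ones form the chain.

\paragraph{Hardness of parallel computation.} The closest reduction known to us is that of Kalai, Raz and Regev \cite{KRR16}. They use no-signaling proofs to show that linear programming over a fixed polyhedron is $\mathsf P$-hard to approximate under quasi-polynomial reductions. We share with that work, and with \cite{GKR15}, the idea of following a computation through local views of an algebraic encoding. Here the constraints must be two-sided and the dimension must have the optimal exponent. Reductions that preserve polynomial parallel speedups were studied by Condon \cite{Con94}.

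\paragraph{Signed weights.} Braverman, Cohen and Garg \cite{BCG18} showed that negative weights can reduce the error of pseudorandom generators. We use them for a different purpose. Our family is large, but all its members factor through very few compressing maps. We do not know of an earlier construction with this property.

\paragraph{Open problems.} Does the threshold $\sqrt d$ follow from $\mathsf P\neq\mathsf{NC}$ alone, or can quasi-polynomial work beat it in polylogarithmic depth? We also leave open the exact trade-off for the $\ell_p$ interpolants of \cite{MP26}. Our instances have a great many small residuals, which a maximum ignores but a sum of $p$th powers does not.

\subsection{Paper Outline}

Section~\ref{sec:overview} explains the ideas informally. Section~\ref{sec:hash} constructs the signed hash family, and Section~\ref{sec:instance} uses it to encode a program as a regression problem. Section~\ref{sec:lower} reduces the dimension and proves Theorems~\ref{thm:red} and~\ref{thm:lower} and Corollary~\ref{cor:ball}. Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}.

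\section{Technical Overview}\label{sec:overview}

\paragraph{Notation.} We write $[k]=\{1,\dots,k\}$ and $\ind{\cdot}$ for a real-valued indicator. A \emph{row} of an $\ell_\infty$ regression instance is a real affine function of the variables, and the objective is the largest absolute value of a row. Matrices in plain capitals, such as $Y$ and $Z$, have entries in a finite field $\F$. In this section we suppress factors polynomial in $S$ and $\log T$.

\subsection{One Row for Each State}\label{sec:naive}

Assign to each state $z\in\{0,1\}^S$ a unit vector $\va_z\in\R^D$, with pairwise inner products at most $\eta$ in absolute value. Dimension $D\approx\eta^{-2}$ suffices. Take variables $\vx_0,\dots,\vx_T\in\R^D$. If gate $t$ is the permutation $\pi_t$, use the rows
\[
 \langle\va_0,\vx_0\rangle-1,\qquad
 \langle\va_z,\vx_{t-1}\rangle-\langle\va_{\pi_t(z)},\vx_t\rangle\quad\text{for all }t,z,\qquad
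 \langle\va_0,\vx_T\rangle .
\]
If the program returns, the rows along its trajectory telescope, and one of them has absolute value at least $1/(T+2)$. Otherwise, let $\vx_t$ be the vector of the true state at time $t$. By reversibility, the two terms in a middle row are either both $1$ or both small. All rows are then $O(\eta)$. Choosing $\eta\approx1/(\alpha T)$ gives a gap $\alpha$ with $d\approx\alpha^2T^3$.

These are the right exponents. However, the instance has $2^ST$ rows, so an algorithm with polynomial work can afford to tabulate the program. We have to remove almost all the rows without increasing $d$.

\subsection{Why Ordinary Hashing Loses the Exponents}

A natural repair is to index a row by one of $L$ compressed linear views of the state. The equality of two states is then tested by the fraction of views on which they agree. A row now involves only a $1/L$ share of the encoding. Resolving its value to within $\eta$ after a random projection takes dimension
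\begin{equation}\label{eq:informal}
 D\approx L/\eta^2 .
\end{equation}
Each view has a kernel, so some two states agree on a $1/L$ fraction of the views. This forces $L\ge1/\eta$ and gives $d\approx\alpha^3T^4$, which misses both endpoints.

\subsection{Cancelling the Collisions}

We keep the collisions and cancel their effect. Arrange the difference of two states as a matrix $Y$. Fix $L$ generic vectors $\vg$ and $L$ generic vectors $\vg'$, and average
\[
 \ind{\vg^\top Y=0}+\ind{Y\vg'=0}-\ind{\vg^\top Y\vg'=0}
\]
over all $L^2$ pairs. Each term is determined by one of the $2L$ views $\vg^\top Y$ and $Y\vg'$. The average is $1$ when $Y=0$. When $Y\ne0$, a collision in the first view alone is cancelled by the third term, and so is a collision in the second view alone. The number of pairs that survive is bounded independently of $L$, so the error is $O(L^{-2})$.

For a tensor of order $r$, inclusion--exclusion gives error $O(L^{-r})$, as we show with the sunflower lemma. Then $L\approx\eta^{-1/r}$, and the loss in \eqref{eq:informal} becomes negligible.

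To execute gates, we store the memory as a square matrix and hash it on both sides. Each row of the regression instance knows the memory hashed on one side, along with the few cells that the current gate touches. This is enough to apply the gate and to change which cells the other side exposes. The two sides alternate.

\subsection{Algorithm for the Full Trade-off}

Algorithm~\ref{alg} gives the upper bound. It uses multiplicative weights while all residuals are at most $\rho$, and otherwise adds a unit of weight to one offending group. Block Lewis weights guarantee that the second case occurs $O(d/\rho^2)$ times. Balancing this against the $\rho/\alpha$ steps of the first kind gives $(d/\alpha^2)^{1/3}$.

\begin{algorithm}[H]
\caption{\textsf{CoarseRobustRegression}, where $f_i(\vx)=\norm{\mA_i\vx-\vb_i}_2$}\label{alg}
\begin{algorithmic}[1]
\Require An instance with $\opt\le1$, an integer $\alpha\ge4$, and $\vw^0,W$ from Lemma~\ref{lem:lewis}
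\State Set $K=\lceil(W/\alpha^2)^{1/3}\rceil$, $\rho=\alpha K$, and $u_i=0$, $v_i=W/m$ for all $i\in[m]$.
\While{fewer than $K$ points have been kept}
 \State Let $\vw=\vw^0+\vu+\vv$, and let $\vx$ minimize $\sum_iw_if_i(\vx)^2$.
 \If{$f_i(\vx)>\rho$ for some $i$}
  \State Increase $u_i$ by $1$ for one such $i$. \Comment{wide step}
 \Else
  \State Keep $\vx$, and multiply each $v_i$ by $1+\lfloor f_i(\vx)\rfloor/\rho$. \Comment{narrow step}
 \EndIf
\EndWhile
\State \Return the average $\widehat\vx$ of the kept points
\end{algorithmic}
\end{algorithm}

\section{Signed Hashing and its Properties}\label{sec:hash}

This section builds the equality test in Lemma~\ref{lem:test}. Fix integers $r,\kappa,L\ge2$ and a field $\F$ of size $q\ge40r^2L^{2r}$. Put $k=\kappa^r$ and identify $\F^k$ with $(\F^\kappa)^{\otimes r}$. The construction depends on vectors $\vg_{j,l}\in\F^\kappa$ for $j\in[r]$ and $l\in[L]$.

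\begin{definition}[General position]
The vectors $\vg_{j,l}$ are in \emph{general position} if the following holds for every nonempty $U\subseteq[r]$. Whenever $2k$ tuples $\ell\in[L]^U$ are pairwise different in every coordinate, their tensors $\bigotimes_{j\in U}\vg_{j,\ell_j}$ span $(\F^\kappa)^{\otimes U}$.
\end{definition}

\begin{lemma}\label{lem:generic}
Independent uniformly random vectors $\vg_{j,l}$ are in general position with probability at least $19/20$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Fix $U$, the $2k$ tuples, and a nonzero linear functional on $(\F^\kappa)^{\otimes U}$. Its value on a product tensor is a nonzero polynomial of degree at most $r$ in the entries of the factors. By the Schwartz--Zippel lemma, it vanishes on each of the $2k$ tensors with probability at most $r/q$. These events are independent, since the tuples use disjoint sets of vectors. A union bound shows that general position fails with probability at most
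\[
 2^r\cdot L^{2kr}\cdot q^k\cdot(r/q)^{2k}\le\left(2r^2L^{2r}/q\right)^k\le1/20,
\]
where we used $k\ge r$.
\end{proof}

\begin{definition}[The signed family]
For $U\subseteq[r]$ and $\ell\in[L]^r$, let
\[
 H_{U,\ell}=M_1\otimes\dots\otimes M_r\in\F^{\kappa^{r-|U|}\times k},
 \qquad
 M_j=\begin{cases}\vg_{j,\ell_j}^\top&\text{if }j\in U,\\ \mathrm{Id}_\kappa&\text{otherwise.}\end{cases}
\]
Let $\cH$ be the set of pairs $h=(U,\ell)$ with $U\neq\emptyset$. The weight of $h$ is the real number
\[
 \omega_h=(-1)^{|U|+1}L^{-r}.
\]
\end{definition}

Different pairs count as different members of $\cH$ even if their matrices coincide. We have
\begin{equation}\label{eq:weights}
 |\cH|\le2^rL^r,\qquad\sum_{h}\omega_h=1,\qquad\sum_h|\omega_h|=2^r-1 .
\end{equation}
If $U\subseteq U'$, then $H_{U',\ell}$ is obtained from $H_{U,\ell}$ by contracting more modes, which is a multiplication on the left. Define
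\begin{equation}\label{eq:eta}
 \eta=2^r\,r!\,\left(\frac{2^rk}{L}\right)^{r}.
\end{equation}

\begin{lemma}[Cancellation]\label{lem:cancel}
Assume general position. For every nonzero matrix $Y$ over $\F$ with $k$ rows and any number of columns,
\[
 \Big|\sum_{h\in\cH}\omega_h\,\ind{H_hY=0}\Big|\le\eta .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cancel}]
For $\ell\in[L]^r$, let
\[
 \cF_\ell=\{U\subseteq[r]:H_{U,\ell}Y=0\},\qquad\chi_\ell=\sum_{U\in\cF_\ell}(-1)^{|U|+1}.
\]
The family $\cF_\ell$ is closed under taking supersets. It does not contain $\emptyset$, because $Y\neq0$. The sum in the lemma therefore equals $L^{-r}\sum_\ell\chi_\ell$. Since $|\chi_\ell|\le2^r$, it suffices to show that at most $r!(2^rk)^r$ tuples have $\chi_\ell\ne0$.

Suppose that an index $j$ lies in no inclusion-minimal member of $\cF_\ell$. Adding or removing $j$ then preserves membership in $\cF_\ell$ and flips the sign, so $\chi_\ell=0$. Hence
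\begin{equation}\label{eq:cover}
 \chi_\ell\neq0\quad\Longrightarrow\quad\text{every $j\in[r]$ lies in a minimal member of $\cF_\ell$.}
\end{equation}

The sunflower lemma \cite{ER60} states that among more than $r!(p-1)^r$ distinct sets of size $r$, there are $p$ whose pairwise intersections are all equal. Suppose that more than $r!(2^rk)^r$ tuples have $\chi_\ell\ne0$, and apply the lemma to their sets $\{(j,\ell_j):j\in[r]\}$. We obtain $2^rk$ such tuples and a set $U_0\subsetneq[r]$. The tuples agree on $U_0$ and are pairwise different in every coordinate outside $U_0$.

Fix $j\notin U_0$. By \eqref{eq:cover}, each of these tuples has a minimal member containing $j$. There are $2^{r-1}$ subsets containing $j$, so $2k$ of the tuples have a common minimal member $U\ni j$. The matrix
\[
 Y'=H_{U\cap U_0,\ell}\,Y
\]
is the same for all of them. Regard $Y'$ as a linear map that takes a tensor in $(\F^\kappa)^{\otimes(U\setminus U_0)}$ and contracts it against the corresponding modes of $Y'$. For each of the $2k$ tuples, this map sends $\bigotimes_{i\in U\setminus U_0}\vg_{i,\ell_i}$ to $H_{U,\ell}Y=0$. By general position these tensors span the domain, so $Y'=0$. Thus $U\cap U_0\in\cF_\ell$. This set omits $j$, which contradicts the minimality of $U$.
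\end{proof}

To run a gate, we need a few coordinates to remain readable after hashing. For $I\subseteq[k]$ with $|I|\le3$, let $H_h^I$ be $H_h$ with the standard basis row vectors indexed by $I$ appended. So $H_h^IY$ consists of $H_hY$ and the submatrix $Y_I$ of \emph{marked} rows.

\begin{lemma}[Equality test]\label{lem:test}
Assume general position. For matrices $Y,Y'$ of the same shape with $k$ rows,
\[
 \sum_{h\in\cH}\omega_h\,\ind{H_h^IY=H_h^IY'}
\]
equals $1$ if $Y=Y'$ and lies in $[-\eta,\eta]$ otherwise.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
The first case is \eqref{eq:weights}. In the second, the sum is $\ind{Y_I=Y'_I}$ times the sum in Lemma~\ref{lem:cancel} for $Y-Y'$.
\end{proof}

Finally, the whole family is computable from only $rL$ views. For $\nu=(j,l)\in[r]\times[L]$, let
\[
 \cH_\nu=\{(U,\ell)\in\cH:\min U=j,\ \ell_j=l\},
\]
and let $V_\nu^I=H^I_{\{j\},\ell}$ for any $\ell$ with $\ell_j=l$. The matrix $V_\nu^I$ has at most $k/\kappa+3$ rows. The classes $\cH_\nu$ partition $\cH$ and satisfy
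\begin{equation}\label{eq:views}
 |\cH_\nu|\le2^{r-1}L^{r-1},\qquad H_h^I=P_h^IV_\nu^I\quad\text{for all }h\in\cH_\nu .
\end{equation}
Here $P_h^I$ contracts the modes in $U\setminus\{j\}$ and copies the marked rows.

\section{Encoding a Computation as a Regression Problem}\label{sec:instance}

We now construct an instance with the gap required by Theorem~\ref{thm:red}. It has too many variables, but Lemma~\ref{lem:norms} will let us project them away.

\subsection{Parameters and Variables}

Let $r$, $\alpha$ and the program be as in Theorem~\ref{thm:red}. Set $\kappa=\lceil\sigma^{1/(2r)}\rceil+1$ and $k=\kappa^r$. Let $L$ be the least positive integer for which the value $\eta$ in \eqref{eq:eta} satisfies
\begin{equation}\label{eq:choice}
 2^{r+1}\eta\le\theta/\alpha .
\end{equation}
Let $q$ be the least power of two that is at least $\max\{T,40r^2L^{2r}\}$. Then
\begin{equation}\label{eq:params}
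 k=\Theta(\sqrt\sigma),\qquad L=\Theta\big(k(\alpha T)^{1/r}\big),\qquad\eta=\Theta\big(1/(\alpha T)\big),\qquad q=T^{O(1)}.
\end{equation}

Identify the additive group of $\F$ with bit strings of length $\log_2q$. Since $k^2\log_2q\ge S$, we can pad the memory with zeros and store it in a $k\times k$ matrix over $\F$. Let $Z_0=0,Z_1,\dots,Z_T$ be the trajectory of the program from zero. The analysis refers to this trajectory, but the construction does not.

Gate $t$ touches a set $Q_t\subseteq[k]^2$ of at most three cells, and it acts on their contents by a permutation $\pi_t$ of $\F^{Q_t}$. For $z\in\F^{Q_t}$, let $\Delta_t(z)$ be the $k\times k$ matrix that equals $\pi_t(z)-z$ on $Q_t$ and is zero elsewhere. Then
\begin{equation}\label{eq:gate}
 Z_t=Z_{t-1}+\Delta_t\big(Z_{t-1}|_{Q_t}\big).
\end{equation}

Each time $t\in\{0,\dots,T\}$ has marked row indices $I_t$ and marked column indices $J_t$.
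\begin{itemize}
\item For odd $t\in[T]$, let $I_{t-1}=I_t$ be the set of row indices of the cells in $Q_t$.
\item For even $t\in[T]$, let $J_{t-1}=J_t$ be the set of column indices of the cells in $Q_t$.
\end{itemize}
No set is assigned twice, and the unassigned sets are empty.

Layer $t$ has a real variable $x_t(h,h',X)$ for every $h,h'\in\cH$ and every matrix $X$ over $\F$ that has the shape of $H_h^{I_t}Z(H_{h'}^{J_t})^\top$ for $Z\in\F^{k\times k}$. We write $\vx_t$ for the vector of these variables. The \emph{score} of a state $Z$ at time $t$ is the linear form
\begin{equation}\label{eq:score}
 \Phi_t(Z)=\sum_{h,h'\in\cH}\omega_h\omega_{h'}\;x_t\big(h,h',H_h^{I_t}Z(H_{h'}^{J_t})^\top\big).
\end{equation}
It plays the part of $\langle\va_z,\vx_t\rangle$ in Section~\ref{sec:naive}.

\subsection{The Rows}

There are two \emph{boundary rows}, $\Phi_0(0)-1$ and $\Phi_T(0)$.

Next, let $t$ be odd and put $I=I_{t-1}=I_t$. For $h\in\cH$, a matrix $G$ of the shape of $H_h^IZ$, and $s\in\{t-1,t\}$, define
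\begin{equation}\label{eq:phi}
 \phi_s(h,G)=\sum_{h'\in\cH}\omega_{h'}\;x_s\big(h,h',G(H_{h'}^{J_s})^\top\big),
\end{equation}
so that $\Phi_s(Z)=\sum_h\omega_h\phi_s(h,H_h^IZ)$. The marked rows of $G$ specify a value for each cell in $Q_t$. Denote these values by $G|_{Q_t}$, and let
\[
 \tau_{t,h}(G)=G+H_h^I\,\Delta_t\big(G|_{Q_t}\big).
\]

\begin{lemma}\label{lem:injective}
We have $\tau_{t,h}(G)=H_h^IZ_t$ if and only if $G=H_h^IZ_{t-1}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:injective}]
The ``if'' direction follows from \eqref{eq:gate}. For the converse, it suffices to show that $\tau_{t,h}$ is injective. We have $\tau_{t,h}(G)|_{Q_t}=\pi_t(G|_{Q_t})$. Since $\pi_t$ is a permutation, $\tau_{t,h}(G)$ determines $G|_{Q_t}$. It therefore determines the matrix that was added to $G$, and hence $G$.
\end{proof}

For every $\nu\in[r]\times[L]$ and every matrix $Y$ of the shape of $V_\nu^IZ$, include the \emph{transition row}
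\begin{equation}\label{eq:row}
 \Lambda_{t,\nu,Y}=L\sum_{h\in\cH_\nu}\omega_h\Big[\phi_{t-1}\big(h,P_h^IY\big)-\phi_t\big(h,\tau_{t,h}(P_h^IY)\big)\Big].
\end{equation}

For even $t$, define the transition rows in the same way after transposing the memory. This exchanges the roles of $(h,I)$ and $(h',J)$ and leaves the score \eqref{eq:score} unchanged. The arguments below are symmetric under this exchange, so we give them for odd $t$.

The numbers of rows and of variables are at most
\[
 2+T\cdot rL\cdot q^{k(k/\kappa+3)}\qquad\text{and}\qquad(T+1)\,|\cH|^2\,q^{(k/\kappa+3)^2},
\]
respectively. Both exponents of $q$ are $O(\kappa^{2r-1})$. By \eqref{eq:params}, both counts are at most
\begin{equation}\label{eq:size}
 T^{O(\sigma^{1-1/(2r)})}.
\end{equation}

\subsection{The Gap}

\begin{lemma}[Programs that return]\label{lem:sound}
If $Z_T=0$, then under every assignment some row has absolute value at least $\theta$.
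\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Let $\mu$ be the largest absolute value of a row. By \eqref{eq:views} and Lemma~\ref{lem:injective},
\[
 \frac1L\sum_{\nu}\Lambda_{t,\nu,V_\nu^IZ_{t-1}}
 =\sum_{h\in\cH}\omega_h\Big[\phi_{t-1}(h,H_h^IZ_{t-1})-\phi_t(h,H_h^IZ_t)\Big]
 =\Phi_{t-1}(Z_{t-1})-\Phi_t(Z_t).
\]
There are $rL$ values of $\nu$, so this difference is at most $r\mu$. As $Z_0=Z_T=0$, we get
\[
 1=\big(1-\Phi_0(0)\big)+\sum_{t=1}^T\big(\Phi_{t-1}(Z_{t-1})-\Phi_t(Z_t)\big)+\Phi_T(0)\le(rT+2)\mu .\qedhere
\]
\end{proof}

For the other direction, we use the assignment that records the true hashes:
\[
 x_t^\star(h,h',X)=\ind{X=H_h^{I_t}Z_t(H_{h'}^{J_t})^\top}.
\]

\begin{lemma}[Programs that do not return]\label{lem:complete}
Assume general position. If $Z_T\ne0$, then every row has absolute value at most $2^r\eta$ at $\vx^\star$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
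All forms in this proof are evaluated at $\vx^\star$. Formula \eqref{eq:phi} makes sense at every time $s$, for $G$ of the shape of $H_h^{I_s}Z_s$. The transposes of these two matrices have $k$ rows. Applying Lemma~\ref{lem:test} to the transposes gives
\begin{equation}\label{eq:phistar}
 \Big|\phi_s(h,G)-\ind{G=H_h^{I_s}Z_s}\Big|\le\eta .
\end{equation}
Consider one bracket in \eqref{eq:row}. By Lemma~\ref{lem:injective}, the indicators that \eqref{eq:phistar} attaches to its two terms are equal. The bracket thus has absolute value at most $2\eta$, and \eqref{eq:views} yields
\[
 |\Lambda_{t,\nu,Y}|\le L\cdot2^{r-1}L^{r-1}\cdot L^{-r}\cdot2\eta=2^r\eta .
\]
For the boundary rows, \eqref{eq:weights} gives $\Phi_0(0)=1$. Using \eqref{eq:phistar}, and then Lemma~\ref{lem:test} with $Z_T\ne0$,
\[
 |\Phi_T(0)|\le\Big|\sum_h\omega_h\ind{H_h^{I_T}Z_T=0}\Big|+\eta\sum_h|\omega_h|\le2^r\eta .\qedhere
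\]
\end{proof}

\subsection{Euclidean Norms}

The next lemma is the reason for summing over a whole class $\cH_\nu$ in each row. The product of its two bounds is $O(\sqrt L)$, although $\cH$ has about $L^r$ members.

\begin{lemma}\label{lem:norms}
Each row involves at most two layers. Its vector $\va$ of coefficients on any one layer, and each layer of $\vx^\star$, satisfy
\[
 \norm{\va}_2\le2^rL^{1/2-r},\qquad\norm{\vx_t^\star}_2\le2^rL^r .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:norms}]
On one layer, a transition row has one term for each $(h,h')\in\cH_\nu\times\cH$. These terms involve distinct variables. There are at most $4^rL^{2r-1}$ of them, each with coefficient $\pm L^{1-2r}$. Hence $\norm{\va}_2^2\le4^rL^{1-2r}$. A boundary row has at most $4^rL^{2r}$ coefficients $\pm L^{-2r}$, which gives a smaller bound. Finally, $\vx_t^\star$ has exactly $|\cH|^2$ ones and is zero elsewhere.
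\end{proof}

\section{Lower Bounds for the Robust Loss}\label{sec:lower}

\subsection{Reducing the Dimension}

We use the Johnson--Lindenstrauss lemma for random signs \cite{Ach03}. Let $\Pi$ have $D$ rows and independent uniform $\pm1$ entries, and let $0<\gamma<1$. For any fixed $\vx$, the quantity $\norm{\Pi\vx}_2^2/D$ lies within a factor $1\pm\gamma$ of $\norm{\vx}_2^2$ except with probability $2e^{-D\gamma^2/12}$. Applying this to the sum and the difference of two unit vectors gives, for fixed $\va$ and $\vx$,
\begin{equation}\label{eq:jl}
 \Pr\left[\,\Big|\tfrac1D\langle\Pi\va,\Pi\vx\rangle-\langle\va,\vx\rangle\Big|>\gamma\norm{\va}_2\norm{\vx}_2\right]\le4e^{-D\gamma^2/12}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
Draw the vectors $\vg_{j,l}$ uniformly and form the instance of Section~\ref{sec:instance}. Let $n$ be its number of rows, and set
\[
 \gamma=\frac{\eta}{4^r\sqrt L},\qquad D=\lceil12\gamma^{-2}\rceil\cdot\lceil\log_2(160n)\rceil .
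\]
For each layer, draw an independent sign matrix $\Pi_t$ with $D$ rows, and substitute
\[
 \vx_t=\Pi_t^\top\vy_t,\qquad\vy_t\in\R^D .
\]
The output is the resulting instance in the variables $\vy_0,\dots,\vy_T$. By \eqref{eq:params} and \eqref{eq:size},
\[
 d=(T+1)D=O\big(TL\eta^{-2}\log n\big)=O\big(T(\alpha T)^{2+1/r}\sigma^{3/2}\log T\big).
\]

Suppose that the program returns. Lemma~\ref{lem:sound} holds for all assignments, including those of the form $\Pi_t^\top\vy_t$. So $\opt\ge\theta$, whatever the random choices were.

Suppose that it does not return. By Lemma~\ref{lem:generic}, the vectors are in general position with probability at least $19/20$. Fix such vectors. The rows and $\vx^\star$ are then fixed and independent of the matrices $\Pi_t$. Take $\vy_t=\Pi_t\vx_t^\star/D$. A row with coefficients $\va$ on layer $t$ now receives $\langle\Pi_t\va,\Pi_t\vx_t^\star\rangle/D$ from that layer, in place of $\langle\va,\vx_t^\star\rangle$. By Lemma~\ref{lem:norms} and \eqref{eq:jl}, these differ by more than $\eta$ with probability at most $1/(40n)$. There are at most $2n$ relevant pairs of a row and a layer. With probability at least $19/20$, Lemma~\ref{lem:complete} and \eqref{eq:choice} therefore give
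\[
 \opt\le2^r\eta+2\eta\le\theta/\alpha .
\]
The total failure probability is at most $1/10$.

It remains to bound the cost. An irreducible polynomial defining $\F$ can be found by exhaustive parallel search, with work $q^{O(1)}$ and depth $\log^{O(1)}q$. Each coefficient of the output is $L^{1-2r}$ or $L^{-2r}$ times a signed sum of $T^{O(1)}$ entries of some $\Pi_t$. The address of each entry is computed from the name of the row, the pair $(h,h')$, the vectors $\vg_{j,l}$, and a constant number of neighboring gates. This takes a constant number of operations on matrices over $\F$ of order $O(k)$, and so depth $(\sigma\log T)^{O(1)}$. All coefficients are computed in parallel. By \eqref{eq:size}, the total work, including table lookups, is $T^{O(\sigma^{1-1/(2r)})}$.
\end{proof}

\subsection{From a Shallow Solver to a Generic Speedup}

The following step is Bennett's device of computing, copying and uncomputing \cite{Ben89}.

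\begin{lemma}\label{lem:return}
Suppose that for some $\delta>0$ one can decide, with success probability $3/5$, whether a reversible program with $S\le T^\delta$ returns, in depth $O(T^{1-\delta})$ and work $T^{O(\sigma^{1-\delta})}$. Then Hypothesis~\ref{hyp} is false.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:return}]
We may assume $\delta<1$. To find bit $i$ of the final memory, start from zero, write the input with NOT gates, and run the program. Copy bit $i$ to a fresh bit, and then undo all the earlier gates in reverse order. The new program returns exactly when the copied bit is $0$. It has $S+1$ bits and between $T$ and $2(T+S)+1$ gates, so $\sigma$ grows by at most one. If $S\le T^{\delta/2}$ and $T$ is large, the assumed algorithm applies to it. Run the algorithm $O(\log T)$ times for each $i$, all in parallel, and take majorities. This contradicts Hypothesis~\ref{hyp} with parameter $\delta/2$.
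\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that such an algorithm exists. Note that $a<1/2$. At $\beta_0=3a/(1-2a)$ we have
\[
 a(3+2\beta_0)=\beta_0,\qquad c(3+2\beta_0)=\frac{3c}{1-2a}<1 .
\]
Hence we can choose a rational $\beta$ slightly larger than $\beta_0$, and then $\xi>0$, so that
\begin{equation}\label{eq:exponents}
 a(3+2\beta+\xi)\le\beta-\xi,\qquad c(3+2\beta+\xi)\le1-\xi .
\end{equation}
Fix an integer $r\ge\max\{2,\ \beta+1,\ 2(1+\beta)/\xi\}$. We will choose $\delta\le\min\{\xi/4,1/(2r)\}$ last.

Given a program with $S\le T^\delta$ and $T$ large, apply Theorem~\ref{thm:red} with $\alpha=\lceil T^\beta\rceil$. We have $\sigma\log T=O(T^\delta)$, and so
\[
 \log N=O(T^\delta),\qquad d=O\big(T^{3+2\beta+(1+\beta)/r+2\delta}\big)=O\big(T^{3+2\beta+\xi}\big).
\]
By \eqref{eq:exponents}, there is a constant $C$, independent of $\delta$, such that the solver has approximation factor $O(T^{\beta-\xi+C\delta})$ on this instance, and the reduction and the solver together have depth $O(T^{1-\xi+C\delta})$. Take $\delta\le\xi/(C+1)$. Then the factor is less than $\alpha$ for large $T$, and the depth is $O(T^{1-\delta})$. The work is $T^{O(\sigma^{1-1/(2r)})}$, which is at most $T^{O(\sigma^{1-\delta})}$.

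Declare that the program returns if the solver's output is at least $\theta$. By Theorem~\ref{thm:red}, this is correct with probability at least $\frac9{10}\cdot\frac23=\frac35$. Lemma~\ref{lem:return} now contradicts Hypothesis~\ref{hyp}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ball}]
Use the instance of Section~\ref{sec:instance} with $\alpha=4$, without projecting it. By Lemma~\ref{lem:norms}, there are explicit powers of two $R_1,R_2$ that bound the row norms and $\norm{\vx^\star}_2$, respectively, with $R_1R_2=\Theta(\sqrt{LT})$. Divide $\mA$ by $R_1$ and $\vb$ by $R_1R_2$. Put $\theta'=\theta/(R_1R_2)$ and $\varepsilon=\theta'/4$.

If the program returns, Lemma~\ref{lem:sound} shows that every point has objective at least $\theta'$. Otherwise, in general position, Lemma~\ref{lem:complete} shows that the point $\vx^\star/R_2$ of the unit ball has objective at most $\theta'/4$. A valid output $\widehat\vx$ then has objective at most $\theta'/2$. So evaluating the objective at $\widehat\vx$ decides whether the program returns, with probability at least $3/5$. By \eqref{eq:params},
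\[
 1/\varepsilon=O\big(T^{3/2}\sqrt L\big)=O\big(\sigma^{1/4}\,T^{3/2+1/(2r)}\big).
\]
Choose $r$ with $c(3/2+1/(2r))<1$. For sufficiently small $\delta$ and $S\le T^\delta$, the procedure has depth $O(T^{1-\delta})$ and work $T^{O(\sigma^{1-\delta})}$. Lemma~\ref{lem:return} applies again.
\end{proof}

\section{Interpolating Between Rounding and Acceleration}\label{sec:upper}

We finish with the proof of Theorem~\ref{thm:upper}. Recall that $f_i(\vx)=\norm{\mA_i\vx-\vb_i}_2$. For weights $\vw\ge0$, define the energy
\[
 E(\vw)=\min_{\vx}\sum_{i=1}^mw_if_i(\vx)^2 .
\]
It is nondecreasing in each weight and is at most $\norm{\vw}_1\opt^2$. We use the fact that rational linear systems, inverses and column bases can be computed with polynomial work and polylogarithmic depth \cite{Csa76,BGH82}.

\subsection{The Initial Weights}

The next lemma is the known construction of block Lewis weight overestimates \cite{CCLY19,MO25}. We include a proof because our model requires short numbers.

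\begin{lemma}\label{lem:lewis}
Let $W=\min\{2\,\rank(\mA)+4,\ m\}$. With polynomial work and polylogarithmic depth, one can find rational weights $\vw^0\ge0$ with $\norm{\vw^0}_1\le W$ such that, for all $i\in[m]$, $\vy\in\R^d$ and $\lambda\in\R$,
\begin{equation}\label{eq:lewis}
 \norm{\mA_i\vy-\lambda\vb_i}_2^2\le\sum_jw_j^0\norm{\mA_j\vy-\lambda\vb_j}_2^2 .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lewis}]
If $W=m$, take all weights equal to $1$. Otherwise, restrict $[\mA\mid\vb]$ to a basis of its columns. Call the resulting blocks $\mathbf C_i$, and let $d'\le\rank(\mA)+1$ be the number of columns. For $\vw>0$, let
\[
 s_i(\vw)=\operatorname{tr}\Big(\mathbf C_i\Big(\sum_jw_j\mathbf C_j^\top\mathbf C_j\Big)^{-1}\mathbf C_i^\top\Big).
\]
Then $\sum_iw_is_i(\vw)=d'$, and $s_i(\vw^0)\le1$ implies \eqref{eq:lewis} for $i$. Zero blocks satisfy \eqref{eq:lewis} trivially. For the others, $s_i$ is log-convex. Indeed, $1/(\va^\top\mathbf M^{-1}\va)=\min_{\langle\va,\vy\rangle=1}\vy^\top\mathbf M\vy$ is concave in $\mathbf M$, and sums of log-convex functions are log-convex.

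Start from $w_i^{(1)}=1/m$. Let $w_i^{(t+1)}$ be $w_i^{(t)}s_i(\vw^{(t)})$ rounded up to a positive multiple of $1/m$. Every iterate has total weight at most $d'+1$. Let $\overline\vw$ be the average of the first $p=\lceil\log_2(m(d'+1))\rceil$ iterates. Then
\[
 s_i(\overline\vw)\le\Big(\prod_{t=1}^ps_i(\vw^{(t)})\Big)^{1/p}\le\big(w_i^{(p+1)}/w_i^{(1)}\big)^{1/p}\le2,
\]
so $\vw^0=2\overline\vw$ has the required properties.
\end{proof}

\subsection{Analysis of Algorithm~\ref{alg}}

\begin{lemma}\label{lem:alg}
If $\opt\le1$, then Algorithm~\ref{alg} stops within $12K$ iterations, and its output satisfies $\max_if_i(\widehat\vx)\le1+\alpha\log_2(6m)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:alg}]
The total weight starts at no more than $2W$, and a wide step adds $1$. Since $\lfloor f\rfloor\le f^2$ for $f\ge0$, a narrow step adds at most $E(\vw)/\rho\le\norm{\vw}_1/\rho$. There are at most $K\le\rho/4$ narrow steps. At any moment when $K'$ wide steps have been taken, we thus have
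\begin{equation}\label{eq:total}
 E(\vw)\le\norm{\vw}_1\le e^{1/4}(2W+K')\le4W+2K' .
\end{equation}

Consider a wide step on group $i$ at the point $\vx$. For every $\vy$, the optimality of $\vx$ and \eqref{eq:lewis} give
\[
 \sum_jw_jf_j(\vx+\vy)^2=E(\vw)+\sum_jw_j\norm{\mA_j\vy}_2^2\ge E(\vw)+\norm{\mA_i\vy}_2^2 .
\]
By the triangle inequality, $\norm{\mA_i\vy}_2^2+f_i(\vx+\vy)^2\ge f_i(\vx)^2/2$. The step therefore raises the energy by at least $\rho^2/2$. Weights never decrease, so \eqref{eq:total} implies $K'\rho^2/2\le4W+2K'$. As $\rho\ge4$ and $W\le\alpha^2K^3$, we obtain
\[
 K'\le11W/\rho^2\le\min\{11K,\ W\}.
\]
This proves the bound on the number of iterations. It also shows that $\norm{\vw}_1\le6W$ throughout.

Let $\vx^1,\dots,\vx^K$ be the kept points. Since $1+s\ge2^s$ on $[0,1]$, the final weights satisfy
\[
 6W\ge v_i\ge\frac Wm\cdot2^{\sum_t\lfloor f_i(\vx^t)\rfloor/\rho}.
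\]
By convexity, $f_i(\widehat\vx)\le\frac1K\sum_tf_i(\vx^t)\le1+\frac\rho K\log_2(6m)$, and $\rho/K=\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Compute $\vw^0$ by Lemma~\ref{lem:lewis}. By \eqref{eq:lewis} with $\lambda=1$,
\[
 \opt^2\le E(\vw^0)\le W\cdot\opt^2 .
\]
If $E(\vw^0)=0$, its minimizer is optimal. Otherwise this gives $O(\log(2W))$ candidate scalings of the data by powers of two, one of which makes $1/2<\opt\le1$. Run Algorithm~\ref{alg} on all of them in parallel, abandon any run that exceeds $12K$ iterations, and return the best output. By Lemma~\ref{lem:alg}, the approximation factor is at most $2+2\alpha\log_2(6m)$.

Each iteration solves one weighted least squares problem. It then changes the weights by adding $1$, or by multiplying by fractions in $[1,2]$ with denominator $\rho$. All numbers therefore keep polynomial length, and each iteration has polynomial work and polylogarithmic depth. Since $K=O(1+(\min\{\rank(\mA),m\}/\alpha^2)^{1/3})$, the theorem follows.
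\end{proof}

\end{document}
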